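\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Fixed-Length Multiple-Output Channel Simulation and the Algebraic Dimension of a Class of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple-output channel simulation, Alice knows a distribution $P$ from a class $\cP$ and sends one message, from which Bob must produce $n$ samples that are exactly i.i.d.\ $P$. We determine the optimal fixed message length for every class, up to an additive constant depending on the class. Either no fixed length suffices even for one sample, or the optimal length is $D\log n+O(1)$, where $D$ is the largest number of events whose probabilities are algebraically independent over $\cP$. For classes over a finite alphabet, we show that the optimal expected length is $\log S_n+O(1)$, where $S_n$ is a Hellinger covering number at scale $n^{-1/2}$, and that the optimal fixed length with $\log K$ bits of common randomness is $\max\{\log S_n,\,D\log n-\log K\}+O(\log\log n)$. If in addition the probabilities of all letters are bounded away from zero, the optimal quantum message has $(D/2)\log n+O(1)$ qubits. This last assumption cannot be dropped.
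\end{abstract}

\section{Introduction}
\allowdisplaybreaks

In channel simulation, an encoder sees the input of a channel and sends a message from which a decoder produces the output. For many independent channel uses and unlimited common randomness, Bennett et al.\ \cite{bennett} showed that the optimal rate is the capacity. Cuff \cite{cuff} found the trade-off between communication and common randomness when a vanishing error is allowed. Exact versions of this trade-off are studied in \cite{yutan,yu}.

For exact simulation of one channel use, the expected message length was bounded in \cite{harsha,sfrl} with common randomness, and in \cite{kumar,universal} without it. If the length is fixed and there is no common randomness, the least number of messages is the nonnegative rank of the channel matrix \cite{cohen,cubitt}. For a quantum message, the least dimension is the positive semidefinite (psd) rank \cite{psd,lww}. These descriptions rarely give the order of magnitude. For instance, matrices of rank three can have arbitrarily large nonnegative rank \cite{polygons}.

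Choi and Li \cite{choili} introduced the multiple-output setting. The input is a distribution $P\in\cP$, and from one message $W$ the decoder must generate $X_1,\ldots,X_n$ with joint law exactly $P^n$. They gave schemes of sublinear expected length for three infinite-dimensional classes. They asked about other classes, about lower bounds, and about the effect of common randomness.

Over an alphabet of size $k$, the encoder can draw the samples and describe their multiset \cite{varshney}, using $(k-1)\log n+O(1)$ bits. This makes no use of the structure of $\cP$. Hayashi and Tan \cite{hayashitan} showed that the optimal length for a regular $d$-parameter family is $(d/2+o(1))\log n$ if a vanishing error is allowed. Quantum analogues, also with a nonzero error, appear in \cite{yang,hayden}. To our knowledge, the zero-error fixed length was not known for general classes, even for curves in the probability simplex.

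In this paper, we determine that length for every class, and we answer the other two questions of Choi and Li for every class over a finite alphabet. The governing quantity is the \emph{algebraic dimension} $D$ of $\cP$. Over a finite alphabet, it is the dimension of the smallest algebraic set containing $\cP$.
\begin{itemize}
\item In Section \ref{sec:fixed}, we show that if one sample can be simulated with finitely many messages, then the optimal length for $n$ samples is $D\log n+O(1)$. The sample space is arbitrary, and no regularity of $\cP$ is assumed.
\item In Section \ref{sec:var}, we show that over a finite alphabet the optimal expected length is $\log S_n+O(1)$, with or without common randomness. Here $S_n$ is a covering number, of order $n^{d/2}$ for a regular $d$-parameter family.
\item In Section \ref{sec:cr}, we find the trade-off between fixed length and common randomness over a finite alphabet, to within $O(\log\log n)$ bits.
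\item In Section \ref{sec:quantum}, we show that $(D/2)\log n+O(1)$ qubits are necessary and sufficient, for classes over a finite alphabet whose letter probabilities are bounded away from zero.
\end{itemize}
The three classes in \cite{choili} admit no fixed-length scheme, and we do not revisit their expected lengths.

As an illustration, let $P_\theta$ be proportional to $(1,e^{\theta},e^{\sqrt2\theta},e^{\sqrt3\theta})$ for $\theta\in[0,1]$. This class has one parameter, but $D=3$. To first order, $n$ exact samples cost $\frac12\log n$ bits in expectation, $3\log n$ bits at fixed length, and $\frac32\log n$ qubits. Bringing the fixed length down to $\frac12\log n$ takes $\frac52\log n$ bits of common randomness.

The lower bound $D\log n-O(1)$ is a dimension count, and the main work is to attain it. We use resolution of singularities to realize the i.i.d.\ sequence as the output of a hidden finite-state Markov chain with $D$ integer counters. The last state and the counter totals are then a sufficient statistic for the hidden path. The samples alone may have no sufficient statistic this small.

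All logarithms written $\log$ are binary, and $[a:b]$ is the set of integers from $a$ to $b$. For vectors $s,m$, we write $s^m=\prod_i s_i^{m_i}$, with $0^0=1$. Square roots, floors and absolute values of vectors are taken entrywise. Classes are nonempty, and implied constants may depend on $\cP$ unless stated otherwise.

\section{$W$ is a fixed-length codeword\label{sec:fixed}}

In this section, $\cP$ is a class of distributions over an arbitrary measurable space $\mathcal X$. The encoder and the decoder have private randomness only.

\begin{defn}[Fixed-length scheme]
Let $N_n$ be the least $N$ for which there are distributions $Q_1,\ldots,Q_N$ over $\mathcal X^n$ and weights $\alpha_w(P)\ge0$ with
\begin{equation}
P^n=\sum_{w=1}^N\alpha_w(P)Q_w\quad\text{for all }P\in\cP.\label{eq:mix}
\end{equation}
If there is no such $N$, let $N_n=\infty$.
\end{defn}

The encoder sends $w$ with probability $\alpha_w(P)$, and the decoder samples from $Q_w$. The optimal length is thus $\lceil\log N_n\rceil$. By rescaling, we may allow the $Q_w$ to be any finite nonnegative measures. Note that $N_n$ is subadditive under unions of classes.

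\begin{defn}[Algebraic dimension]
The algebraic dimension $D$ of $\cP$ is the supremum of the integers $m\ge0$ for which there are events $A_1,\ldots,A_m$ such that no nonzero real polynomial vanishes on $\{(P(A_1),\ldots,P(A_m)):P\in\cP\}$.
\end{defn}

The dimension of the Zariski closure of a subset of $\R^k$ is the largest number of algebraically independent polynomial functions on it, and these can be chosen among the coordinates \cite[Ch.~5]{kemper}. Hence, over a finite alphabet, $D$ is the dimension of the Zariski closure of $\cP$.

We now state the main result.

\begin{thm}\label{thm:main}
If $N_1=\infty$, then $N_n=\infty$ for all $n$. Otherwise $D$ is finite, and there is a constant $C$, depending on $\cP$, such that for all $n\ge1$,
\[
\binom{n+D}{D}\le N_n\le Cn^D.
\]
\end{thm}

\begin{example}\label{exa:exp}
Let $P_\theta(x)\propto e^{\theta\tau_x}$ for $x\in[1:k]$ and $\theta\in[0,1]$. The functions $P_\theta(x)$ of $\theta$ generate the same field as the functions $e^{\theta(\tau_x-\tau_1)}$. Since distinct real exponentials are linearly independent, $D$ is the dimension over $\mathbb Q$ of the span of the numbers $\tau_x-\tau_1$.
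\end{example}

\begin{example}\label{exa:cubic}
Let $\cP$ consist of the distributions $(p_1,p_2,p_3)$ with $p_3^3=p_1^3+p_2^3$. There are $\binom{n+2}{2}$ possible multisets. However, repeated substitution for $p_3^3$ turns every monomial of degree $n$ into a nonnegative combination of the $3n$ monomials of degree $n$ in which $p_3$ has exponent at most two. This is a decomposition of the form \eqref{eq:mix}. These $3n$ monomials are linearly independent on $\cP$, since $1+t^3$ is not a cube in $\R(t)$. Hence $N_n=3n$.
\end{example}

In Example \ref{exa:cubic}, the equation happens to have the right signs. In general, reduction modulo the equations of $\cP$ creates negative coefficients. To avoid them, we use two results from algebraic geometry: resolution of singularities \cite{hironaka}, \cite[Ch.~3]{kollar}, and the local structure of \'etale morphisms \cite[Tag 00UE]{stacks}.

\begin{lem}[\cite{hironaka,kollar,stacks}]\label{lem:ag}
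Let all varieties be over $\R$.
\begin{enumerate}
\item Let $f$ be a nonzero regular function on an integral variety $V$. There are a smooth variety $Y$ and a projective birational morphism $\varphi:Y\to V$ such that, at each closed point of $Y$, $f\circ\varphi$ is a unit times a monomial in a regular system of parameters of the local ring.
\item Let $t:Y\to\mathbb A^d$ be \'etale at a point. Some Zariski neighborhood of the point is isomorphic, over $\mathbb A^d$, to an open subset of a hypersurface $F(t,y)=0$. Here $F\in\R[t_1,\ldots,t_d,y]$ is monic in $y$, and $\partial F/\partial y$ does not vanish on that subset.
\end{enumerate}
\end{lem}

The following lemma is the key step. It expresses the letter probabilities as eigenvalues of nonnegative polynomial matrices with a common positive eigenvector.

\begin{lem}\label{lem:rep}
A class $\cP$ over $[1:k]$ of algebraic dimension at most $D$ is a finite union of subclasses, each with the following property. There are positive integers $r,E$ and $r\times r$ matrix polynomials
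\[
B_x(s)=\sum_{m\in[0:E]^D}B_{x,m}s^m,\qquad x\in[1:k],
\]
with entrywise nonnegative $B_{x,m}$, such that for every $P$ in the subclass there are $s\in[0,\infty)^D$, $\lambda>0$ and $z\in(0,\infty)^r$ with
\begin{equation}
B_x(s)z=\lambda P(x)z\quad\text{for all }x.\label{eq:eig}
\end{equation}
If $\inf_{P\in\cP,x}P(x)>0$, we can also require $s\in[1/3,3]^D$.
\end{lem}

\begin{IEEEproof}
We use induction on the dimension of the Zariski closure $V$ of $\cP$. By treating its irreducible components separately, we may assume that $V$ is integral, of dimension $d\le D$. We use $d$ of the variables $s_i$ and set the others to $1$. If a coordinate $p_x$ vanishes identically on $V$, we put $B_x=0$ and ignore the letter $x$.

\emph{Step 1: local coordinates.} Apply the first part of Lemma \ref{lem:ag} to $f=\prod_xp_x$. The map $\varphi$ is an isomorphism over a dense open subset of $V$. The members of $\cP$ outside this subset lie in an algebraic set of smaller dimension, and are covered by the induction hypothesis. (If $d=0$, there are none.) Every other member has a preimage in
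\[
Z=Y(\R)\cap\varphi^{-1}(\overline{\cP}),
\]
where $\overline{\cP}$ is the Euclidean closure. Since $\varphi$ is projective, $Z$ is compact in the Euclidean topology. It therefore suffices to treat the image of a small neighborhood of each point $o\in Z$.

Let $t=(t_1,\ldots,t_d)$ be the parameters at $o$ given by Lemma \ref{lem:ag}. The local ring at $o$ is a unique factorization domain, so each $p_x\circ\varphi$ is a unit times a monomial $t^{a_x}$. The map $t$ is \'etale at $o$. By the second part of Lemma \ref{lem:ag} and a real translation of $y$, we may identify $Y$ near $o$ with $\{F(t,y)=0\}$ near $(0,0)$, where $F$ is monic in $y$ and
\[
F(0,0)=0,\qquad\frac{\partial F}{\partial y}(0,0)\ne0.
\]
Write the units over a common denominator as $u_x/v$, where $u_x,v\in\R[t,y]$ do not vanish at the origin. The functions $p_x\circ\varphi$ are nonnegative on $Z$, so we may take absolute values. After changing the signs of $u_x$ and $v$ if necessary, the image $P$ of a point $(t,y)\in Z$ near $o$ satisfies
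\begin{equation}
P(x)=|t|^{a_x}\frac{u_x(t,y)}{v(t,y)},\label{eq:chart}
\end{equation}
with $u_x(0,0)>0$ and $v(0,0)>0$.

\emph{Step 2: a positive basis.} Let $r$ be the degree of $F$ in $y$. Since $0$ is a simple root of $F(0,y)$, we can write $F(0,y)=cyg(y)$ with $c\ne0$, $g(0)=1$ and $\deg g=r-1$. Define
\[
z_i=g+y^i\ \ (1\le i<r),\qquad z_r=g-\sum_{i=1}^{r-1}y^i.
\]
These form a basis of the polynomials in $y$ of degree less than $r$. They satisfy $z_i(0)=1$ and $\sum_iz_i=rg$. Division by the monic polynomial $F$ gives matrices $A_x(t)$ with entries in $\R[t]$ such that
\begin{equation}
g\,u_x\,z_i\equiv\sum_{j=1}^rA_x(t)_{ij}z_j\pmod F.\label{eq:div}
\end{equation}
For every polynomial $h(y)$, we have $gh\equiv h(0)g$ modulo $F(0,y)$. Setting $t=0$ in \eqref{eq:div} therefore gives
\[
A_x(0)_{ij}=u_x(0,0)/r>0\quad\text{for all }i,j.
\]

\emph{Step 3: nonnegative coefficients.} For $\epsilon>0$ and a sign pattern $\sigma\in\{-1,1\}^d$, substitute
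\[
t_i=\sigma_i\epsilon\,\frac{s_i}{1+s_i}.
\]
Let $\Pi(s)=\prod_{i=1}^d(1+s_i)$, and let $E_0\ge1$ bound the degree of every $A_x$ in each variable. Then $\Pi(s)^{E_0}A_x(t)$ is a polynomial in $s$ with exponents in $[0:E_0]^d$. As $\epsilon\to0$, its coefficients converge to those of $\Pi(s)^{E_0}A_x(0)$, which are positive for every such exponent. Fix $\epsilon$ so small that the coefficients are positive for all $x$ and $\sigma$.

Let $E_1$ bound the entries of every $a_x$. Then $\Pi(s)^{E_1}|t|^{a_x}$ is a positive multiple of $\prod_is_i^{a_{x,i}}(1+s_i)^{E_1-a_{x,i}}$. With $E=E_0+E_1$, the polynomial
\[
B_x(s)=\Pi(s)^{E}\,|t|^{a_x}A_x(t)
\]
thus has nonnegative coefficients.

Choose a neighborhood of $o$ in $Z$ on which \eqref{eq:chart} holds, $|t_i|<\epsilon/2$ for all $i$, and $g,v,z_1,\ldots,z_r$ are positive. At each point of this neighborhood, $t$ arises from some $\sigma$ and some $s\ge0$. By \eqref{eq:chart} and \eqref{eq:div}, equation \eqref{eq:eig} holds with $z=(z_i(y))_i$ and $\lambda=\Pi(s)^Eg(y)v(t,y)$. We take one subclass for each $\sigma$.

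Finally, suppose $\inf_{P,x}P(x)>0$. Then $p_x(\varphi(o))>0$, so all $a_x=0$. In this case we substitute $t_i=\epsilon(s_i-1)/(s_i+1)$ instead. The same limit argument applies, and $|t_i|<\epsilon/2$ gives $s_i\in[1/3,3]$.
\end{IEEEproof}

Step 2 is in the spirit of Lind's realization of Perron numbers by nonnegative matrices \cite{lind}. Step 3 is a local form of the positivity arguments of Bernstein and P\'olya \cite{polya}. We can now describe the scheme.

\begin{defn}[Hidden counter scheme]\label{def:scheme}
Fix a subclass from Lemma \ref{lem:rep}. A \emph{path} is a sequence $(j_l,x_l,m_l)_{l=1}^n$ in $[1:r]\times[1:k]\times[0:E]^D$. With $j_0=1$, its \emph{weight} is $\prod_l(B_{x_l,m_l})_{j_{l-1}j_l}$, and its \emph{summary} is $(j_n,\sum_lm_l)$.
\begin{enumerate}
\item Encoder:
\begin{enumerate}
\item Given $P$, choose $s,\lambda,z$ satisfying \eqref{eq:eig}.
\item Generate a path as follows. From state $i$, choose the next triple $(j,x,m)$ with probability $(B_{x,m})_{ij}s^mz_j/(\lambda z_i)$, and move to state $j$.
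\item Send the summary of the path.
\end{enumerate}
\item Decoder:
\begin{enumerate}
\item Among the paths with the received summary, draw one with probability proportional to its weight.
\item Output its letters $x_1,\ldots,x_n$.
\end{enumerate}
\end{enumerate}
\end{defn}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Taking a marginal in \eqref{eq:mix} gives $N_1\le N_n$. Assume from now on that $N_1<\infty$. The functions $P\mapsto P(A)$ span a space of dimension at most $N_1$, so $D$ is finite.

For the lower bound, take events $A_1,\ldots,A_D$ with algebraically independent probabilities. The $\binom{n+D}{D}$ monomials of degree at most $n$ in $P(A_1),\ldots,P(A_D)$ are linearly independent functions on $\cP$. Each is the probability of a product event under $P^n$, so by \eqref{eq:mix} it lies in the span of $\alpha_1,\ldots,\alpha_{N_n}$.

For the upper bound, first let $\mathcal X=[1:k]$, and consider Definition \ref{def:scheme}. By \eqref{eq:eig}, the encoder's transition probabilities from any state $i$, summed over $j$ and $m$, equal $P(x)$. Hence the encoder's letters are i.i.d.\ $P$. The probability of a path with summary $(j,m)$ is its weight times $s^mz_j/(\lambda^nz_1)$. The decoder therefore samples from the conditional law of the encoder's path given the summary, and its letters are also i.i.d.\ $P$. Explicitly,
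\begin{equation}
P^n(x^n)=\sum_{j=1}^r\frac{z_j}{\lambda^nz_1}\sum_{m\in[0:nE]^D}s^m\,Q_{j,m}(x^n),\label{eq:counter}
\end{equation}
where $Q_{j,m}(x^n)\ge0$ is the total weight of the paths with letters $x^n$ and summary $(j,m)$. There are at most $r(nE+1)^D$ summaries. Adding over the finitely many subclasses gives $N_n=O(n^D)$.

Now let $\mathcal X$ be arbitrary. Every $P\in\cP$ is a mixture of $N_1$ fixed distributions. By Carath\'eodory's theorem, it is a mixture of a linearly independent subset of them. After splitting $\cP$ into finitely many subclasses, we may assume $P=\sum_{x=1}^kp_x\mu_x$ with fixed, linearly independent $\mu_1,\ldots,\mu_k$. Choose events $A_1,\ldots,A_k$ such that the matrix $(\mu_x(A_i))$ is invertible. The vector $p$ is an invertible linear function of $(P(A_i))_i$. Hence the vectors $p$ form a class over $[1:k]$ of algebraic dimension at most $D$. We simulate $p^n$, and the decoder replaces each letter $x$ by an independent sample from $\mu_x$.
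\end{IEEEproof}

\section{$W$ is a variable-length codeword\label{sec:var}}

In this section and the next, $\cP$ is a class over $[1:k]$. Let $\rho_P=\sqrt{nP}\in\R^k$, and define
\[
S_n=\big|\{\lfloor\rho_P\rfloor:P\in\cP\}\big|.
\]
Up to a factor depending on $k$, this is the number of Hellinger balls of radius $n^{-1/2}$ needed to cover $\cP$.

Let $L_n$ be the infimum, over exact schemes with a prefix-free code and no common randomness, of the supremum over $P\in\cP$ of the expected codeword length. This is the criterion of \cite{choili}. Let $N_{n,\infty}$ be the least number of messages in an exact scheme with unlimited common randomness.

\begin{thm}\label{thm:var}
For every class over $[1:k]$, both $L_n$ and $\log N_{n,\infty}$ equal $\log S_n+O(1)$, with constants depending only on $k$. The lower bound on the expected length also holds with unlimited common randomness.
\end{thm}

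For regular families, $\log S_n$ is the familiar term $(d/2)\log n+O(1)$ of \cite{clarke,hayashitan}. The proof combines a dyadic decomposition as in \cite{universal,choili} with estimates that are uniform up to the boundary of the simplex.

Let $\mathcal T$ be the set of $\nu\in\Z_{\ge0}^k$ with $\sum_i\nu_i=n$. Let $M_P$ be the law on $\mathcal T$ of the letter counts under $P^n$. Simulating $P^n$ is equivalent to simulating $M_P$, since the decoder can order the letters at random. We have $M_P(\nu)=M(\rho_P,\nu)$, where for $\rho\in[0,\infty)^k$,
\[
M(\rho,\nu)=\frac{n!\,e^n}{n^n}\prod_{i=1}^k\frac{e^{-\rho_i^2}\rho_i^{2\nu_i}}{\nu_i!}.
\]

\begin{lem}\label{lem:mult}
There is a constant $C$, depending only on $k$, such that for every $P$, every $\nu\in\mathcal T$, and every cube $\mathcal C\subset[0,\infty)^k$ of side $h\le1$,
\begin{align}
&M_P(\nu)\le Ce^{-\|\rho_P-\sqrt\nu\|^2/2},\label{eq:tail}\\
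&\sum_{\nu\in\mathcal T}M_P(\nu)\|\rho_P-\sqrt\nu\|^2\le C,\label{eq:moment}\\
&\sum_{\nu\in\mathcal T}\Big(\sup_{\rho\in\mathcal C}M(\rho,\nu)-\inf_{\rho\in\mathcal C}M(\rho,\nu)\Big)\le Ch.\label{eq:osc}
\end{align}
\end{lem}

\begin{IEEEproof}
Consider one factor $\psi(a)=e^{-a^2}a^{2m}/m!$, and let $\Delta=|a-\sqrt m|$. For $m\ge1$, put $u=a/\sqrt m$. We have $m!\ge\sqrt{m+1}\,(m/e)^m$, $u^{2m}\le e^{2m(u-1)}$ and $u^{2m-1}\le e^{1+2m(u-1)}$. Since $\psi'(a)=2(m-a^2)e^{-a^2}a^{2m-1}/m!$, these give
\[
\psi(a)\le\frac{e^{-\Delta^2}}{\sqrt{m+1}},\qquad|\psi'(a)|\le\frac{2e\Delta(2+\Delta)e^{-\Delta^2}}{\sqrt{m+1}}.
\]
Both bounds also hold for $m=0$. Let $\omega(\nu)=\sqrt n\prod_i(\nu_i+1)^{-1/2}$. As $n!\,e^n/n^n\le e\sqrt n$, we obtain
\begin{equation}
M(\rho,\nu)+\|\nabla_\rho M(\rho,\nu)\|\le C'\omega(\nu)e^{-\|\rho-\sqrt\nu\|^2/2}.\label{eq:grad}
\end{equation}

We claim that the sum of $\omega(\nu)$ over $\{\nu\in\mathcal T:\lfloor\sqrt\nu\rfloor=j\}$ is bounded uniformly in $j$ and $n$. Group the vectors $\nu$ by an index $i$ with $\nu_i\ge n/k$. This coordinate is determined by the others, and $\sqrt{n/(\nu_i+1)}\le\sqrt k$. The sum over any other coordinate $i'$ contributes a factor of at most $(2j_{i'}+1)/\sqrt{j_{i'}^2+1}\le3$. This proves the claim.

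In particular $\omega$ is bounded, which gives \eqref{eq:tail}. Summing \eqref{eq:grad} over the unit cubes containing $\sqrt\nu$ gives \eqref{eq:moment} and, with the mean value theorem, \eqref{eq:osc}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:var}]
For the lower bounds, let $J$ be uniform over the $S_n$ values of $\lfloor\rho_P\rfloor$, and let the input be a fixed member of $\cP$ with that value. Let $U$ be the common randomness and $\nu$ the counts of the output. The expected length, and the logarithm of the number of messages, are both at least
\[
H(W|U)\ge I(J;W,U)\ge\log S_n-H(J|\nu).
\]
For a suitable $c=c(k)>0$, the numbers $ce^{-\|j-\sqrt\nu\|^2}$, $j\in\Z^k$, sum to at most one. Hence
\[
H(J|\nu)\le\log(1/c)+(\log e)\,\mathbf E\|J-\sqrt\nu\|^2,
\]
which is $O(1)$ by \eqref{eq:moment}.

For the upper bound on $L_n$, let $\mathcal C_l$ be the dyadic cube of side $2^{-l}$ containing $\rho_P$. Put $g_l(\nu)=\inf_{\rho\in\mathcal C_l}M(\rho,\nu)$ for $l\ge0$, and $g_{-1}=0$. Then $M_P=\sum_{l\ge0}(g_l-g_{l-1})$. The $l$-th term is nonnegative, is determined by $\mathcal C_l$, and has mass $O(2^{-l})$ by \eqref{eq:osc}. The encoder chooses $l$ with probability equal to this mass. It sends $\mathcal C_0$ in $\lceil\log S_n\rceil$ bits, then $l$ in unary, and then $kl$ bits identifying $\mathcal C_l$. The decoder samples from the normalized $l$-th term. The expected length is $\log S_n+O(1)$.

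For the upper bound on $N_{n,\infty}$, we use one step of rejection sampling. Fix $l$ with $C2^{-l}\le1$. For a dyadic cube of side $2^{-l}$, let $g$ and $\bar g$ be the infimum and supremum in \eqref{eq:osc}, and let $\beta\le1$ be the mass of $\bar g-g$. The common randomness contains a sample $\nu^*\sim(\bar g-g)/\beta$ for each cube. The encoder names the cube containing $\rho_P$, and sends one more bit, which equals $1$ with probability
\[
\beta\,\frac{M_P(\nu^*)-g(\nu^*)}{\bar g(\nu^*)-g(\nu^*)}.
\]
The decoder outputs $\nu^*$ if the bit is $1$, and otherwise samples from the normalized $g$. The output law is $(M_P-g)+g$. At most $2^{kl+1}S_n$ messages are used.
\end{IEEEproof}

\section{$W$ is a fixed-length codeword with limited common randomness\label{sec:cr}}

Let $N_{n,K}$ be the least number of messages in an exact scheme in which the two parties share a random variable $U$ that is uniform over $[1:K]$. The following theorem connects Theorems \ref{thm:main} and \ref{thm:var}.

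\begin{thm}\label{thm:cr}
For every class over a finite alphabet, as $n\to\infty$ and uniformly in $K\ge1$,
\begin{align*}
\log N_{n,K}&=\max\{\log S_n,\ D\log n-\log K\}\\
&\quad+O(\log\log n).
\end{align*}
\end{thm}

Suppose $\log S_n=(d/2+o(1))\log n$, and let $R,R_0\ge0$. Then $(R+o(1))\log n$ message bits and $(R_0+o(1))\log n$ common bits suffice if and only if
\[
R\ge d/2\quad\text{and}\quad R+R_0\ge D.
\]
Thus each common bit replaces one message bit until the covering bound is reached. In Example \ref{exa:exp} with nonconstant $\tau$, we have $d=1$.

Before proving the theorem, we show that a scheme can be rearranged so that all but a few of its messages are rarely sent. Splitting a law into a main part and a rare remainder is a standard device in exact simulation \cite{kumar,yutan}. The difficulty here is to simulate the remainder with not many more than $N_n$ messages. Below, $\Lambda$ denotes a quantity bounded by a power of $\log n$ whose exponent depends only on $k$. It may change from line to line.

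\begin{lem}\label{lem:rare}
For large $n$, there is an exact scheme without common randomness whose messages consist of at most $\Lambda S_n$ \emph{frequent} ones and at most $\Lambda(S_n+N_n)$ \emph{rare} ones. For every $P\in\cP$, it sends a rare message with probability at most $n^{-k}/2$.
\end{lem}

\begin{IEEEproof}
Let $\delta=n^{-4k}$ and $\ell=\ln n$. For large $n$, we have $N_n\le|\mathcal T|\le n^k$. Start from a decomposition $M_P=\sum_{w=1}^{N_n}\alpha_w(P)Q_w$, where the $Q_w$ are distributions over $\mathcal T$.

\emph{Step 1: cells.} Partition $[0,\infty)$ into $[0,\sqrt\delta)$ and the maximal subintervals of $[\sqrt\delta,\infty)$ on which $a\mapsto\lfloor\ell^2(a+\ln a)\rfloor$ is constant. An interval of length one meets $O(\ell^3)$ of these. Their $k$-fold products are boxes. A \emph{cell} is the set of all $P\in\cP$ with $\rho_P$ in a given box, provided that this set is nonempty. There are at most $\Lambda S_n$ cells.

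For a cell, let $\mathcal W$ be the set of $w$ with $\alpha_w(P)\ge\delta^2$ for some $P$ in the cell. For each $w$, fix $\nu_w$ with $Q_w(\nu_w)\ge n^{-k}$. If $\alpha_w(P)\ge\delta^2$, then $M_P(\nu_w)\ge n^{-9k}$, so $\|\rho_P-\sqrt{\nu_w}\|=O(\sqrt\ell)$ by \eqref{eq:tail}. Each $w$ therefore belongs to $\mathcal W$ for at most $\Lambda$ cells, and
\begin{equation}
\sum_{\text{cells}}|\mathcal W|\le\Lambda N_n.\label{eq:overlap}
\end{equation}
For $P$ in the cell, let $M'_P=\sum_{w\in\mathcal W}\alpha_w(P)Q_w$. The nonnegative measure $M_P-M_P'$ has mass at most $n^k\delta^2$.

\emph{Step 2: likelihood ratios in a cell.} Fix a cell and a member $P_0$ of it, and write $\rho^0=\rho_{P_0}$. Let $T$ be the set of $\nu$ with $M_P(\nu)\ge\delta$ for some $P$ in the cell. Then $M_P(T^c)\le n^k\delta$ throughout the cell.

Let $I=\{i:\rho_i^0\ge\sqrt\delta\}$. A letter $i\notin I$ occurs with probability at most $nP(i)<\delta$, so $\nu_i=0$ on $T$. By \eqref{eq:tail}, $\|\sqrt\nu-\rho^0\|=O(\sqrt\ell)$ on $T$. Hence there is a constant $C_1=C_1(k)$ such that the functions
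\[
y_i(\nu)=\frac{\nu_i-(\rho_i^0)^2}{C_1\ell(1+\rho_i^0)},\qquad i\in I,
\]
take values in $[-1,1]$ on $T$.

For $P$ in the cell and $i\in I$, put $\theta_i=\ln(\rho_{P,i}/\rho_i^0)$. The choice of partition gives $|\theta_i|+|\rho_{P,i}-\rho_i^0|\le\ell^{-2}$, and so $(1+\rho_i^0)|\theta_i|\le3\ell^{-2}$. On $T$, we have
\[
M_P=M_{P_0}\,e^{2\sum_{i\in I}\nu_i\theta_i}=\gamma\,M_{P_0}\,e^{\sum_{i\in I}b_iy_i},
\]
where $\gamma>0$ does not depend on $\nu$, and $b_i=2C_1\ell(1+\rho_i^0)\theta_i$. For large $n$, $\sum_i|b_i|\le1/4$. Summing over $T$ shows that $\gamma\in[1/2,2]$. It follows that $M_{P_0}\ge\delta/3$ on $T$.

\emph{Step 3: a new decomposition.} Expand the exponential up to total degree $\lceil\log(1/\delta)\rceil$. The error is at most $\delta$. On $T$, we obtain
\begin{equation}
M'_P=\gamma M_{P_0}\Big(1+\sum_\beta c_\beta y^\beta+f_P\Big).\label{eq:taylor}
\end{equation}
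Here $\beta$ ranges over at most $\Lambda$ nonzero exponents, $\sum_\beta|c_\beta|\le e^{1/4}-1<1/2$, and
\[
\|f_P\|_\infty\le\delta+\frac{n^k\delta^2}{\delta/6}\le7n^k\delta.
\]
As $P$ varies in the cell, $f_P$ stays in the span of $1$, the $y^\beta$, and the $Q_w/M_{P_0}$ with $w\in\mathcal W$. This space of functions on $T$ has dimension at most $\min\{|\mathcal W|+\Lambda,n^k\}$. By Auerbach's lemma, it has a basis $(\phi_l)$ with $\|\phi_l\|_\infty=1$ whose coordinate functionals have norm one. Thus $f_P=\sum_lc'_l\phi_l$, with $\sum_l|c'_l|\le7n^{2k}\delta=7n^{-2k}$.

The bracket in \eqref{eq:taylor} equals
\begin{align*}
&\Big(1-\sum_\beta|c_\beta|-\sum_l|c'_l|\Big)\\
&\quad+\sum_\beta|c_\beta|(1\pm y^\beta)+\sum_l|c'_l|(1\pm\phi_l),
\end{align*}
where the signs are those of $c_\beta$ and $c_l'$. Every term is nonnegative. Hence $M_P$ is a nonnegative combination of the following nonnegative measures, which depend on $P$ only through its cell:
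\begin{itemize}
\item frequent: $\mathbf 1_TM_{P_0}$ and $\mathbf 1_TM_{P_0}(1\pm y^\beta)$;
\item rare: $\mathbf 1_TM_{P_0}(1\pm\phi_l)$, the measures $\mathbf 1_{T^c}Q_w$ for $w\in\mathcal W$, and the original $Q_w$ for $w\notin\mathcal W$.
\end{itemize}
The original $Q_w$ are shared by all cells, so the stated counts follow from \eqref{eq:overlap}. The total mass of the rare terms is at most $28n^{-2k}+n^k\delta+n^k\delta^2$, which is at most $n^{-k}/2$ for large $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cr}]
The encoder can generate $U$ itself and send it, so $KN_{n,K}\ge N_n$. Also $N_{n,K}\ge N_{n,\infty}$. Theorems \ref{thm:main} and \ref{thm:var} now give the lower bound, with an error of only $O(1)$.

For the upper bound, take the scheme of Lemma \ref{lem:rare}, and denote its message probabilities by $\tilde\alpha_w(P)$. Let $K'=\min\{K,n^k\}$ and $U'=U\bmod K'$. Each value $u$ of $U'$ has probability $\pi_u\ge1/(2K')$. Divide the rare messages as evenly as possible into $K'$ groups, indexed by $u$.

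Given $U'=u$, the encoder sends each rare message $w$ of group $u$ with probability $\tilde\alpha_w(P)/\pi_u$. These probabilities sum to at most $K'n^{-k}\le1$. With the remaining probability, it sends a frequent message, chosen in proportion to $\tilde\alpha_w(P)$. After averaging over $U'$, every message $w$ has probability $\tilde\alpha_w(P)$, so the simulation is exact.

Given $U'$, only the frequent messages and one group need labels. Since $N_n/K'\le1+N_n/K$, we conclude that
\[
N_{n,K}\le\Lambda\,(S_n+N_n/K).
\]
Theorem \ref{thm:main} completes the proof.
\end{IEEEproof}

\section{$W$ is a quantum state\label{sec:quantum}}

Let $\cP$ be a class over $[1:k]$. The encoder now sends a density matrix $\sigma_P$ on $\mathbb C^N$. The decoder applies a fixed measurement $(\Omega_{x^n})$, and we require $\tr(\sigma_P\Omega_{x^n})=P^n(x^n)$. No randomness or entanglement is shared. Let $N_n^{\mathrm q}$ be the least possible $N$.

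\begin{thm}\label{thm:quantum}
If $\inf_{P\in\cP,x}P(x)>0$, there is a constant $C$, depending on $\cP$, such that for all $n\ge1$,
\[
\binom{n+D}{D}^{1/2}\le N_n^{\mathrm q}\le Cn^{D/2}.
\]
\end{thm}

We first review the psd rank \cite{psd}. For a nonnegative function $f(a,b)$, it is the least size of Hermitian psd matrices $A_a,B_b$ with $f(a,b)=\tr(A_aB_b)$. By direct sums and tensor products, it is subadditive under sums and submultiplicative under pointwise products. It does not increase when rows are scaled by nonnegative numbers, or when columns are replaced by nonnegative combinations of columns.

The number $N_n^{\mathrm q}$ is the psd rank of $(P,x^n)\mapsto P^n(x^n)$. Indeed, given a factorization, restrict to the range of $B=\sum_{x^n}B_{x^n}$, and put $\sigma_P=B^{1/2}A_PB^{1/2}$ and $\Omega_{x^n}=B^{-1/2}B_{x^n}B^{-1/2}$.

By \eqref{eq:counter}, it will suffice to treat a single counter. For this we write $e^{c^2}$ as a diagonally dominant Hermitian form in complex exponentials. The coefficients are partial theta sums, of the kind found in dual windows of the Gaussian in Gabor analysis \cite{bastiaans,janssen}. Sums of squares with few frequencies were used to build small psd factorizations in \cite{fsp}.

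\begin{lem}\label{lem:gauss}
Let $\zeta=\frac12+\pi\ii$ and $\xi_u(c)=e^{-u^2/8+\zeta uc}$ for $u\in\Z$. There are $\kappa>0$ and a real symmetric array $(\Gamma_{uv})_{u,v\in\Z}$, with $\Gamma_{uu}\in[\frac34,1]$ and $\sum_{v\ne u}|\Gamma_{uv}|\le\frac14$ for each $u$, such that
\[
\kappa e^{c^2}=\sum_{u,v\in\Z}\Gamma_{uv}\,\xi_u(c)\overline{\xi_v(c)}\quad\text{for all }c\in\R.
\]
\end{lem}

\begin{IEEEproof}
Let $q=e^{-\pi^2}$. For $j\in\Z$, define
\[
H_j=\sum_{l\ge|j|}(-1)^lq^{2l(l+1)},\qquad G_j=q^{-j^2}H_j.
\]
Then $G_0\in[1-q^4,1]$ and $|G_j|\le q^{j^2+2|j|}$. The series $H(w)=\sum_jH_jw^j$ converges for $w\ne0$, and $H(1)>0$. Taking differences of the coefficients gives
\[
(1-w)H(w)=\sum_{j\in\Z}(-1)^jq^{2j(j-1)}w^j.
\]
At $w=q^{4l}$ with $l\in\Z$, the terms with indices $j$ and $1-2l-j$ cancel. Hence $H(q^{4l})=0$ for every integer $l\ne0$.

Let $\Phi(c)=e^{-c^2}\sum_jG_je^{2\pi\ii jc}$. The continuous function $\sum_{m\in\Z}\Phi(c-m/2)$ has period $1/2$. Its $l$-th Fourier coefficient is
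\begin{align*}
2\int_\R\Phi(c)e^{-4\pi\ii lc}\,dc&=2\sqrt\pi\sum_jG_jq^{(2l-j)^2}\\
&=2\sqrt\pi\,q^{4l^2}H(q^{-4l}).
\end{align*}
The function is therefore the constant $\kappa=2\sqrt\pi H(1)$. Multiplying by $e^{c^2}$, we get
\begin{align*}
\kappa e^{c^2}&=\sum_{m,j}(-1)^{jm}G_j\,e^{-m^2/4+mc+2\pi\ii jc}\\
&=\sum_{m,j}(-1)^{jm}G_je^{j^2/4}\,\xi_{m+j}(c)\overline{\xi_{m-j}(c)}.
\end{align*}
Put $\Gamma_{m+j,m-j}=(-1)^{jm}G_je^{j^2/4}$, and $\Gamma_{uv}=0$ when $u+v$ is odd. This array is symmetric, with diagonal entries $G_0$. In each row, the absolute values of the other entries sum to at most $2\sum_{j\ge1}e^{j^2/4}q^{j^2+2j}<1/4$.
\end{IEEEproof}

\begin{lem}\label{lem:psd}
The function $(\theta,m)\mapsto e^{\theta m}$ on $[-2,2]\times[0:n]$ has psd rank $O(\sqrt n)$.
\end{lem}

\begin{IEEEproof}
The psd rank is at most $n+1$, so we may assume that $n$ is large. Put $a=\theta\sqrt n/2$, $b=m/\sqrt n$ and $c=a+b$. Since $e^{\theta m}=e^{-a^2}e^{-b^2}e^{c^2}$, it suffices to factor $\kappa e^{c^2}$.

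As $|c|\le2\sqrt n$, we have $|\xi_u(c)|\le e^{2n-(|u|-4\sqrt n)^2/8}$. With $u_0=\lceil16\sqrt n\rceil$, it follows that $\sum_u|\xi_u(c)|=O(e^{2n})$ and $\sum_{|u|>u_0}|\xi_u(c)|=O(e^{-16n})$. Let $\Gamma'$ be the restriction of $\Gamma$ to $|u|,|v|\le u_0$, with $1/2$ subtracted from the $(0,0)$ entry. It is diagonally dominant, and hence psd. Since $\xi_0=1$, Lemma \ref{lem:gauss} gives
\[
\kappa e^{c^2}=\sum_{|u|,|v|\le u_0}\Gamma'_{uv}\xi_u(c)\overline{\xi_v(c)}+\Big(\frac12+\eta(\theta,m)\Big),
\]
where $\eta$ is real and $|\eta|=O(e^{-14n})$ uniformly.

Consider the sum. Since $\xi_u(a+b)=e^{\zeta ua}\xi_u(b)$, it equals $\tr(AB^{\mathsf T})$, where
\[
A_{uv}=e^{\zeta ua}\,\overline{e^{\zeta va}},\qquad B_{uv}=\xi_u(b)\Gamma'_{uv}\overline{\xi_v(b)}.
\]
Both $A$ and $B^{\mathsf T}$ are psd, so the sum has psd rank at most $2u_0+1$.

Consider the term $1/2+\eta$. We store the small numbers $\eta$ in off-diagonal entries (compare the upper bounds in \cite{lww}). Let $h=\lceil\sqrt{n+1}\rceil$, and assign distinct pairs $(u_m,v_m)\in[1:h]\times[h+1:2h]$ to the values of $m$. Let $A_\theta$ be the $2h\times2h$ matrix with $1/4$ on the diagonal, $\eta(\theta,m)/2$ in positions $(u_m,v_m)$ and $(v_m,u_m)$, and zeros elsewhere. For large $n$, it is diagonally dominant and hence psd. Let $\chi_m$ be the indicator vector of $\{u_m,v_m\}$. Then $\tr(A_\theta\chi_m\chi_m^{\mathsf T})=1/2+\eta(\theta,m)$.

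The total size is $2u_0+1+2h=O(\sqrt n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:quantum}]
The $\binom{n+D}{D}$ monomials in the proof of Theorem \ref{thm:main} are linear functions of the $N^2$ real coordinates of $\sigma_P$. This gives the lower bound.

For the upper bound, use \eqref{eq:counter} with $s\in[1/3,3]^D$, as Lemma \ref{lem:rep} permits. We have $s^m=\prod_ie^{m_i\ln s_i}$, with $|\ln s_i|\le2$ and $m_i\in[0:nE]$. By Lemma \ref{lem:psd}, the function $(s,m)\mapsto s^m$ has psd rank $O(n^{D/2})$. For each $j$, the corresponding term of \eqref{eq:counter} is obtained from it by combining columns and scaling rows. Adding over $j$ and over the finitely many subclasses gives the result.
\end{IEEEproof}

\begin{example}
By Theorems \ref{thm:main} and \ref{thm:quantum}, $n$ exact tosses of a coin with bias $p\in[1/3,2/3]$ cost $\log n+O(1)$ bits, but only $\frac12\log n+O(1)$ qubits.

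If all $p\in[0,1]$ are allowed, a quantum message saves nothing: $N_n^{\mathrm q}=N_n=n+1$. Sending the number of heads gives the upper bound. For the lower bound, consider the subspaces
\[
V_l=\{v\in\mathbb C^N:v^*\sigma_pv=O(p^l)\text{ as }p\downarrow0\}.
\]
Write the measurement operator of the event ``exactly $l$ heads'' as $\sum_av_av_a^*$. This event has probability $\Theta(p^l)$. Hence all the $v_a$ lie in $V_l$, and not all of them lie in $V_{l+1}$. Thus $V_0\supsetneq V_1\supsetneq\cdots\supsetneq V_{n+1}$, and $N\ge n+1$.
\end{example}

Theorem \ref{thm:quantum} extends to quantum outputs. In \cite{yang}, the encoder receives copies of an unknown state, and a vanishing error is allowed. In the following statement, the encoder knows the state, and there is no error.

\begin{cor}
Let $\mathcal S$ be a nonempty compact set of positive definite density matrices of a fixed finite size. Let $D$ be the dimension of its Zariski closure in the real space of Hermitian matrices. Consider the least $N$ for which there are states $\sigma_\varrho$ on $\mathbb C^N$ and a quantum channel $\mathcal D$ with $\mathcal D(\sigma_\varrho)=\varrho^{\otimes n}$ for all $\varrho\in\mathcal S$. Then $N=\Theta(n^{D/2})$.
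\end{cor}

\begin{IEEEproof}
Every polynomial of degree at most $n$ in the real coordinates of $\varrho$ is a linear function of $\varrho^{\otimes n}$, and hence of $\sigma_\varrho$. So $N^2\ge\binom{n+D}{D}$.

Each point of $\mathcal S$ lies in the interior of a full-dimensional simplex of density matrices. By compactness, $\mathcal S$ is a finite union of sets, each with barycentric coordinates bounded away from zero in one such simplex. These coordinates form a class of algebraic dimension at most $D$. Apply Theorem \ref{thm:quantum} to each class, and let the decoder prepare the vertices named by the $n$ letters.
\end{IEEEproof}

\section{Conclusion and Discussion}

We showed that whenever exact multiple-output simulation with a fixed length is possible, its cost is $D\log n+O(1)$, where $D$ is the algebraic dimension of the class. Over a finite alphabet, the expected length is instead determined by a covering number. Common randomness closes the gap between the two at a rate of one bit per bit, up to $O(\log\log n)$. When the letter probabilities are bounded away from zero, a quantum message halves the fixed length.

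Three questions remain open. First, the constant in Theorem \ref{thm:main} comes from a resolution of singularities and a compactness argument. We have no explicit bound on it, and we do not know whether $N_n/n^D$ converges. Second, the error term in Theorem \ref{thm:cr} is $O(1)$ at $K=1$ and with unlimited common randomness, and we do not know whether this holds throughout. Third, the growth of $N_n^{\mathrm q}$ is not determined for general classes that approach the boundary of the simplex.

\end{document}
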